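# Allocating Divisible Resources on Arms with Unknown Concave Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $T$ periods, a decision maker splits one unit of a renewable resource among $K$ arms. An arm that receives the amount $a$ returns $f_i(a)$ plus noise of scale $a^b$. Chen and Li (2023) studied linear $f_i$. We let every $f_i$ be an unknown concave function and determine the order of the minimax regret. It is $K^{1-b}\sqrt T$ for each $b\in[0,1)$ and $\sqrt{T\log K}$ for $b=1$, with no logarithmic factor in $T$. For $b\ge1/2$, learning $K$ concave curves is therefore no more expensive than learning $K$ slopes. For $b<1/2$, it is more expensive by a factor $K^{1/2-b}$. One anytime algorithm attains these rates, needs only second moments, and adapts to the number of arms worth funding. For $b=0$, we also prove that the minimax regret is of order $K\sqrt T$ when the budget constraint is replaced by any convex body. Both algorithms learn from chord slopes in place of derivatives and then move halfway along the chords.

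**Keywords:** divisible resource allocation, concave returns, bandit convex optimization, minimax regret

## 1 Introduction

Three situations motivate this paper.

**Example 1 (Advertising).** A firm splits a daily budget among channels. Additional spending on a channel reaches less responsive customers, and the firm does not know how quickly each channel saturates. Every evening it sees a noisy sales figure for each channel.

**Example 2 (Disease testing).** A health authority divides a daily stock of tests among districts. Each district tests its most likely cases first, so expected detections are concave in its supply. The authority sees detections only at the supply levels it chose.

**Example 3 (Network traffic).** An operator sets the rates of several flows that share links. Each flow reports a noisy utility whose mean is concave in its rate. Here the feasible allocations form a general polytope.

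Chen and Li (2023) modeled the reward of arm $i$ under allocation $A_{ti}$ as $A_{ti}\mu_i+A_{ti}^b\xi_{ti}$. The exponent $b$ takes their problem from the multi-armed bandit to full feedback. With linear means, the best allocation gives everything to one arm, so dividing the resource helps only with learning. In the examples above, the best allocation is itself divided, and each arm has a whole curve to be learned. We therefore study

$$Y_{ti}=f_i(A_{ti})+A_{ti}^b\,\xi_{ti},\tag{1}$$

where $f_i$ is concave and otherwise unknown. We assume no smoothness, curvature or parametric form. The paper makes three contributions.

First, we determine the order of the minimax regret for every $b\in[0,1]$ (Table 1). With linear returns, the exponent of $K$ has a phase transition at $b=1/2$. With concave returns, the exponent is $1-b$ throughout, and $b=1/2$ is the point from which concavity stops adding to the regret. The same algorithm has a gap-dependent bound whose leading term involves only the arms worth funding.

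Second, for $b=0$ we prove the regret bound $O(K\sqrt T)$ on every compact convex feasible set. The constant does not depend on the geometry of the set. The bound is tight for every convex body.

Third, we give a way to optimize concave functions from noisy values without estimating derivatives. For a concave $h$ with $h(0)=0$,

$$y\,\frac{h(z)}{z}\ \ge\ h(y)+h(z)-2h(z/2)\qquad\text{for all }y\ge0,\ z>0.\tag{2}$$

The chord slope $h(z)/z$ can be estimated without bias. Inequality (2) says that whenever this slope undervalues an alternative $y$, the midpoint $z/2$ makes up the difference. This reduces the problem to online linear optimization. We then avoid a logarithmic factor by comparing the learner with its own expected average decision.

**Table 1.** Minimax regret for large $T$, up to constants that depend only on $b$.

| Setting | Linear returns (earlier work) | Concave returns (this paper) |
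|---|---|---|
| $0\le b\le1/2$ | $\sqrt{KT}$ | $K^{1-b}\sqrt T$ |
| $1/2<b<1$ | between $K^{1-b}\sqrt T$ and $K^{1-b}\sqrt T\log T$ | $K^{1-b}\sqrt T$ |
| $b=1$ | $\sqrt{T\log K}$ | $\sqrt{T\log K}$ |
| Any convex body, $b=0$ | depends on the body | $K\sqrt T$ |

### 1.1 Related Work

The closest work is Chen and Li (2023), whose noise model we adopt. The first two linear entries of Table 1 come from their paper, combined with the bandit bound of Audibert and Bubeck (2009). The third is the classical full-feedback rate.

Several papers learn nonlinear returns from semi-bandit feedback. Lattimore et al. (2014), Dagan and Crammer (2018) and Montanari et al. (2026) treat parametric families. Fontaine et al. (2020) allow general concave returns but observe noisy *gradients*. Zuo and Joe-Wong (2021) observe values and discretize Lipschitz returns, which gives regret of order $T^{2/3}$ up to logarithms.

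Our problem is also a structured case of stochastic bandit convex optimization, which is surveyed by Lattimore (2024). General methods give regret $\mathrm{poly}(K)\sqrt T$ times powers of $\log T$ (Agarwal et al., 2011; Bubeck et al., 2017; Fokkema et al., 2024). They use neither the separate rewards nor the exponent $b$, and their powers of $K$ are larger than ours. For a single variable, $\sqrt T$ up to logarithms is known even against an adversary (Bubeck et al., 2015). We claim no priority for the one-dimensional case.

Inequality (2) has two relatives. One is the one-dimensional kernel of Bubeck et al. (2017), which samples between a point and a center. Applying it coordinatewise is a natural route to $K\sqrt T$ up to logarithms when $b=0$. The other is selfish routing, where equalizing average costs is compared with equalizing marginal costs at twice the flow (Roughgarden and Tardos, 2002).

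We also use several standard tools:

- regularized leaders and Assouad-type lower bounds (Lattimore and Szepesvári, 2020);
- power and logarithmic regularizers (Audibert and Bubeck, 2009; Foster et al., 2016);
- truncation for heavy tails (Bubeck et al., 2013);
- self-bounding of the regret (Zimmert and Seldin, 2021).

## 2 Problem Formulation

There are $K\ge2$ arms, with unknown continuous concave functions $f_i:[0,1]\to\mathbb R$. In period $t$, the decision maker selects $A_t$ from

$$\mathcal X=\Big\{x\in[0,1]^K:\ \sum_ix_i=1\Big\}$$

and observes a reward $Y_{ti}$ for every arm. Section 5 treats other feasible sets. For every past and every allocation, we assume that

$$\mathbb E[Y_{ti}\mid\text{past},A_t]=f_i(A_{ti}),\qquad \mathbb E[Y_{ti}^2\mid\text{past},A_t]\le\sigma^2A_{ti}^{2b},\tag{3}$$

with $0^0=1$. In particular, $|f_i(a)|\le\sigma a^b$. The noise may be heavy-tailed and dependent across arms.

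**Policy.** A policy chooses $A_t$ from past allocations, past rewards and its own randomness. It knows $b$ and $\sigma$. Our policies do not know $T$.

**Regret.** Write $F(x)=\sum_if_i(x_i)$, let $x^*$ maximize $F$ on $\mathcal X$, and define

$$G(x)=F(x^*)-F(x),\qquad R(T)=\mathbb E\sum_{t=1}^TG(A_t).$$

The letter $C$ denotes universal constants that may change from line to line.

**Motivation for the Reward Structure.** Call an instance *standard* if (1) holds with independent $N(0,1)$ noise, $f_i(0)=0$, and all slopes of $f_i$ in $[0,1]$. Standard instances satisfy (3) with $\sigma=\sqrt2$. Condition (3) also covers the linear model with bounded means and sub-Gaussian noise. With $b=1/2$, it covers Bernoulli rewards with concave means $f_i(a)\le a$.

**A Toy Example.** Suppose that moving an amount $z$ from one arm to another changes the reward by $h(z)=z-z^2$. A learner who increases $z$ while the chord slope $1-z$ is positive stops at $z=1$, well past the optimum $1/2$. This overshoot costs nothing relative to the starting point, because $h(1)=0$. Halving the move then gives the optimum. For other concave $h$, halving a break-even move recovers at least half of the available gain, by (2). Repeating the two steps makes the error decay geometrically.

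## 3 Gap-independent Regret Bound

### 3.1 Lower Bound

**Theorem 1.** *For every $b\in[0,1]$, every $T$ and every policy, some standard instance has*

$$R(T)\ge\tfrac1{18}\min\{T,\ K^{1-b}\sqrt T\}.$$

*For $b=1$, the same holds with $K^{1-b}$ replaced by $\sqrt{\log K}$.*

The hard instances saturate at about $2/K$. Beyond that level, extra resource adds noise and no signal. Pooling the resource on one arm, which gives the linear model its rate $\sqrt{KT}$ for $b<1/2$, therefore no longer helps.

### 3.2 Algorithm for the Gap-independent Case

The algorithm works in epochs. Each epoch has a center $c\in\mathcal X$ with positive coordinates, and random signs $s_i$ that say whether arm $i$ may gain or lose resource. With $\odot$ denoting the coordinatewise product, the available moves are

$$\mathcal Z=\{z\ge0:\ c+s\odot z\in\mathcal X\}.$$

Their gains are

$$h_i(z_i)=f_i(c_i+s_iz_i)-f_i(c_i),\qquad H(z)=\sum_ih_i(z_i).$$

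**Slope Estimators.** Playing $c+s\odot z$ and then $c$ gives an unbiased estimate of each $h_i(z_i)$. After division by $2\sigma$, its root mean square is at most $\rho_i(z_i)=(c_i+z_i)^b$. We truncate the estimate and add a small bonus, using

$$\mathcal T_{\rho,m}(X)=\max\{-m\rho,\ \min\{X,m\rho\}\}+\frac{\rho}{4m}.$$

**Algorithm.** Moves are chosen by following the regularized leader, with

$$\psi(z)=\sum_i\psi_i(z_i),\qquad \psi_i(z)=\int_1^z\frac{\rho_i(v)}{v}\,dv.$$

This regularizer behaves like a logarithmic barrier for $z_i\ll c_i$ and like $z_i^b$ for $z_i\gg c_i$.

> **Algorithm 1: Chord Learning with Halving**
>
> **Input:** $b\in[0,1)$ and $\sigma$. Set $c=(1/K,\dots,1/K)$.
>
> **For** epochs $k=0,1,2,\dots$, with $n=n_k=\lceil1.02^k\rceil$:
>
> 1. Draw $s$ uniformly from the nonconstant vectors in $\{-1,1\}^K$.
> 2. **For** rounds $t=1,\dots,n$, with $m_t=\sqrt{(1-b)t}$ and $\gamma_t=5m_t/(1-b)$:
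>    - Let $z_t$ maximize $\sum_{\tau<t}\langle\hat u_\tau,z\rangle+\gamma_t\psi(z)$ over $\mathcal Z$.
>    - Play $x_t=c+s\odot z_t$ for one period and $c$ for one period. Let $D_t$ be the first reward vector minus the second, divided by $2\sigma$.
>    - If $m_t\ge1$, set $\hat u_{ti}=\mathcal T_{\rho_i(z_{ti}),m_t}(D_{ti})/z_{ti}$. Otherwise set $\hat u_t=0$.
> 3. Replace $c$ by $c+s\odot\bar z/2$, where $\bar z=\frac1n\sum_tz_t$.

The new center is the average of $c$ and a feasible point, so its coordinates stay positive. The set $\mathcal Z$ contains a positive vector, and $\psi_i(z)\to-\infty$ as $z\to0$, so $z_t>0$. Each maximization is a separable concave program with one equality constraint. It can be solved by bisection on the multiplier.

**Theorem 2.** *Suppose that (3) holds with $b\in[0,1]$. Algorithm 1, run with the exponent $\min\{b,\,1-1/\log(eK)\}$, satisfies for all $T$*

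$$R(T)\le C\sigma K^{1-b}\sqrt{T\min\Big\{\frac1{1-b},\ \log(eK)\Big\}}.$$

On standard instances, the regret is also at most $T$. Theorems 1 and 2 therefore determine the order of the minimax regret for each fixed $b$ and all $K$ and $T$.

### 3.3 Analysis of Theorem 2

From now on, we scale the rewards in all proofs so that $\sigma=1/2$.

**A Chord Inequality.** The reduction to linear optimization rests on the following fact.

**Proposition 3.** *Let $h$ be concave on an interval with left endpoint $0$, and let $h(0)=0$. Then (2) holds for all $y\ge0$ and $z>0$ in the interval.*

*Proof.* If $y\ge z$, add the inequalities $h(y)\le yh(z)/z$ and $h(z)\le2h(z/2)$. If $y<z$, put weights $\frac12$, $\frac12(1-y/z)$ and $\frac y{2z}$ on the points $y$, $z$ and $0$. Their mean is $z/2$, and Jensen's inequality gives (2). ∎

**Random Signs.** Fixing the direction of each arm loses only a constant fraction of the available gain.

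**Lemma 4.** *There are moves $y^*=y^*(s)\in\mathcal Z$ with $\mathbb E_sH(y^*)\ge G(c)/4$.*

**Removing the Logarithm.** A barrier usually costs a factor $\log n$, because the comparator may be near the boundary. We will need only comparators that dominate a fixed fraction of the learner's expected average move.

Fix an epoch, and condition on its past and on $s$. Let $u_{ti}=h_i(z_{ti})/z_{ti}$ if $m_t\ge1$, and let $u_t=0$ otherwise. Put $w=\mathbb E\bar z$.

**Lemma 5.** *Every fixed $y\in\mathcal Z$ with $y\ge w/10$ satisfies*

$$\sum_{t=1}^n\mathbb E\langle u_t,y-z_t\rangle\le13\sum_{t=1}^n\frac{\log(en/t)}{m_t}\,\mathbb E\sum_i\rho_i(z_{ti}).$$

The vector $w$ appears only in the analysis. The remaining logarithm is harmless, since $\sum_{t\le n}\log(en/t)/\sqrt t\le C\sqrt n$.

**A Bound for Each Instance.** Define

$$N(x)=\sum_ix_i^b,\qquad W(\delta)=\max_{x\in\mathcal X}\{\delta N(x)-G(x)\}.$$

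Thus $W$ measures the total noise at nearly optimal allocations.

**Proposition 6.** *For $b\in[0,1)$ and any $\sigma$, Algorithm 1 satisfies*

$$R(T)\le\sum_{t=1}^TW(\delta_t),\qquad \delta_t=\frac{C\sigma\log^2(eT/t)}{\sqrt{(1-b)t}}.$$

**Sketch of the Proof of Theorem 2.** We apply Lemma 5 twice in each epoch. The comparator $w/4$ shows that the allocations played are, on average, not much worse than the center. The comparator $0.9y^*+0.1w$, together with Proposition 3, shows that the next center is better by a constant factor, up to an estimation error. Epoch lengths grow more slowly than this error contracts, which gives Proposition 6. Theorem 2 then follows from $N(x)\le K^{1-b}$. Appendix A contains the full proofs.

## 4 Gap-dependent Regret Bound

Often only a few arms deserve any resource. We say that the arms outside a set $S$ have *gaps* $\Delta_i>0$ if

$$G(x)\ge\sum_{i\notin S}\Delta_ix_i\qquad\text{for all }x\in\mathcal X.\tag{4}$$

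For example, let $\lambda$ be a shadow price, so that each $x_i^*$ maximizes $f_i(a)-\lambda a$. Then (4) holds with $S=\{i:f_i'(0)\ge\lambda\}$ and $\Delta_i=\lambda-f_i'(0)$.

**Theorem 7.** *Algorithm 1, without knowing $S$ or the gaps, has the following guarantees.*

*(i) For $b\in(0,1)$ and every instance,*

$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt T}\le\frac{C\sigma}{\sqrt{1-b}}\ \max_{x:\,G(x)=0}\ \sum_ix_i^b.$$

*(ii) For $b\in[1/2,1)$, under (4) and for all $T$,*

$$R(T)\le C\sigma|S|^{1-b}\sqrt{\frac T{1-b}}+\frac{C\sigma^2\log^5(eT)}{1-b}\sum_{i\notin S}\frac1{\Delta_i}.$$

For $|S|\ge2$, the order $|S|^{1-b}\sqrt T$ cannot be improved in the worst case. The proof of Theorem 1 applies on $S$, and the remaining arms can be given zero return and gap $1/2$. If the returns are known to be linear and $b>1/2$, the bounded regret of Chen and Li (2023) is stronger than (ii).

## 5 Regret under General Constraints

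Now let $\mathcal X\subseteq[0,1]^K$ be any nonempty compact convex set, and let $b=0$. This covers several resources, capacity limits and flow constraints. We assume that a Lipschitz constant for the $f_i$ is known. It is used only to choose a grid and does not enter the regret.

**Theorem 8.** *Algorithm 2 below satisfies $R(T)\le C\sigma K\sqrt T$ for all $T$. Conversely, suppose that $\mathcal X$ contains an axis-parallel cube of side $2r$ and that $T\ge1/(4r^2)$. Then every policy has $R(T)\ge K\sqrt T/4$ on some instance with $1$-Lipschitz returns, $|f_i|\le1$ and independent $N(0,1)$ noise.*

Random signs no longer work, because a feasible move may require many arms to move together. We learn a distribution over moves instead. Long moves receive one slope per dyadic length. All moves below a threshold share one slope, and the threshold follows the mean length of the move. This sharing keeps the number of scales out of the regret.

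In an epoch with center $c$ and $n$ rounds, take a finite grid $\mathcal X_n\subseteq\mathcal X$ fine enough to guarantee $\min_{\mathcal X_n}G\le2\sigma K/\sqrt n$. The set of moves is

$$\mathcal V=\{0\}\cup\{2^{-l}(x-c):\ x\in\mathcal X_n,\ l=0,1,2,\dots\}.$$

Each arm has two *sides* $a=(i,\pm)$, with

$$v_a=\max\{\pm v_i,0\},\qquad h_a(z)=f_i(c_i\pm z)-f_i(c_i).$$

We discard sides for which $v_a$ vanishes on all of $\mathcal V$. For a distribution $p$ on $\mathcal V$, let $z_a(p)=\mathbb E_pv_a$.

An integer threshold $J$ defines the *groups* $B_J=(0,2^J]$ and $B_j=(2^{j-1},2^j]$ for $j>J$. Their masses are

$$\theta^J_{aj}(p)=2^{-j}\,\mathbb E_p\big[v_a\mathbf 1\{v_a\in B_j\}\big].$$

The regularizer of side $a$ is a soft minimum over thresholds:

$$\Psi_{aJ}(p)=J\log2+\frac{z_a(p)}{2^J}+\sum_{j\ge J}\sqrt{\theta^J_{aj}(p)},\qquad \Psi_a(p)=-\log\sum_{J\in\mathbb Z}e^{-\Psi_{aJ}(p)}.$$

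> **Algorithm 2: Chord Learning under Convex Constraints**
>
> Start from any $c\in\mathcal X$ and use the epoch lengths of Algorithm 1. In round $t$ of an epoch, with $\gamma_t=10e^4\sqrt t$:
>
> 1. Let $p_t$ maximize $\sum_{\tau<t}\mathbb E_p\hat\phi_\tau+\gamma_t\sum_a\Psi_a(p)$.
> 2. Draw $V\sim p_t$, play $c+V$ and then $c$, and form $D_t$ as before.
> 3. For each side $a=(i,\pm)$, take the threshold with $2^J\le z_a(p_t)<2^{J+1}$. Put $M_J=(0,\infty)$ and $M_j=B_j$ for $j>J$. For each group with $\theta_{aj}=\theta^J_{aj}(p_t)>0$, set
> $$X_{aj}=\frac{2^j\sqrt{\theta_{aj}}\;D_{ti}\,\mathbf 1\{V_a\in M_j\}}{\mathbb E_{p_t}[v_a\mathbf 1\{v_a\in M_j\}]},\qquad \hat u_{aj}=\frac{\mathcal T_{2,\sqrt t}(X_{aj})}{2^j\sqrt{\theta_{aj}}}.$$
> 4. Define $\hat\phi_t(v)=\sum_{a,j}\hat u_{aj}\,v_a\mathbf 1\{v_a\in B_j\}$.
>
> After the epoch, replace $c$ by $c+\frac1{2n}\sum_t\bar v_t$, where $\bar v_t=\mathbb E_{p_t}v$.

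Appendix C proves Theorem 8. We do not claim that step 1 can be computed efficiently.

## 6 Conclusion

With unknown concave returns, allocating a divisible resource has minimax regret of order $K^{1-b}\sqrt T$ for every $b<1$. When the noise does not depend on the allocation, the rate $K\sqrt T$ holds under arbitrary convex constraints. Both results come from learning chord slopes and halving the resulting move.

Three questions remain open. We do not know the rate under general constraints when $b>0$. We do not know whether a polynomial-time algorithm attains Theorem 8. Finally, our algorithms take $b$ and $\sigma$ as inputs, and a version that adapts to the observed noise would be more practical.

## Appendix A. Proofs in Section 3

**Proof of Theorem 1.** Let $k=\lfloor K/2\rfloor$, $\alpha=1/k$ and $\epsilon=\frac13\min\{1,k^{1-b}/\sqrt T\}$. For $\nu\in\{-1,1\}^k$, define

$$f_{2j-1}(x)=(\tfrac12+\epsilon\nu_j)\min\{x,\alpha\},\qquad f_{2j}(x)=(\tfrac12-\epsilon\nu_j)\min\{x,\alpha\}.$$

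Any other arm has zero mean return. Funding the better arm of each pair earns $\frac12+\epsilon$. Hence

$$R(T)\ge\epsilon\alpha T\sum_{j=1}^k\big(1-\nu_j\,\mathbb E\hat\nu_j\big),$$

where

$$\hat\nu_j=\frac1{\alpha T}\sum_t\big(\min\{A_{t,2j-1},\alpha\}-\min\{A_{t,2j},\alpha\}\big)\in[-1,1].$$

Flipping $\nu_j$ changes two arms. At an allocation $x>0$, each contributes a Kullback–Leibler divergence of

$$\frac{2\epsilon^2\min\{x,\alpha\}^2}{x^{2b}}\le2\epsilon^2\alpha^{2-2b},$$

and at $x=0$ it contributes nothing. By the chain rule, the divergence between the two histories is at most $4T\epsilon^2\alpha^{2-2b}\le4/9$. By Pinsker's inequality, their total variation distance is at most $1/2$. The average of $\nu_j\mathbb E\hat\nu_j$ over $\nu$ is therefore at most $1/2$, and the average regret is at least $\epsilon T/2$. The first claim follows from $k\ge K/3$.

Now let $b=1$. For $K\le3$, the bound $\epsilon T/2=\sqrt T/6$ suffices. For $K\ge4$, choose $I$ uniformly and set $f_i(x)=\epsilon x\mathbf 1\{i=I\}$, now with $\epsilon^2=\min\{1,\log K/(2T)\}$. The history can be generated from $T$ samples of a Gaussian vector with identity covariance and mean $\epsilon$ times the $I$th unit vector. These samples have mutual information at most $T\epsilon^2/2$ with $I$. Regard $A_t$ as a randomized guess of $I$. Fano's inequality gives

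$$\mathbb EA_{tI}\le\frac{T\epsilon^2/2+\log2}{\log K}\le\frac34.$$

The average regret is thus at least $\epsilon T/4$. ∎

The next three lemmas serve both algorithms.

**Lemma 9 (Truncation).** *If $\mathbb EX^2\le\rho^2$ and $m\ge1$, then $\tilde X=\mathcal T_{\rho,m}(X)$ satisfies*

$$0\le\mathbb E\tilde X-\mathbb EX\le\frac\rho{2m},\qquad |\tilde X|\le\frac54m\rho,\qquad \mathbb E\tilde X^2\le\frac{25}{16}\rho^2.$$

*Proof.* Truncation changes $X$ by $(|X|-m\rho)^+\le X^2/(4m\rho)$ in absolute value. It therefore changes the mean by at most $\rho/(4m)$, which is the bonus. Truncation does not increase $|X|$, and the bonus is at most $\rho/4$. ∎

**Lemma 10 (Regularized leader).** *Let $0=\gamma_0<\gamma_1<\cdots$ and $\omega_t=\gamma_t-\gamma_{t-1}$. Let $\ell_t$ and $\psi$ be real functions on a set, and let $z_t$ maximize $\Phi_t=\sum_{\tau<t}\ell_\tau+\gamma_t\psi$. Then every $y$ in the set satisfies*

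$$\sum_{t=1}^n\big(\ell_t(y)-\ell_t(z_t)\big)\le\sum_{t=1}^n\omega_t\big(\psi(z_t)-\psi(y)\big)+\sum_{t=1}^nS_t,$$

*where $S_t=\sup_z\{\ell_t(z)-\ell_t(z_t)+\Phi_t(z)-\Phi_t(z_t)\}$.*

*Proof.* Bound $S_t$ from below by taking $z=z_{t+1}$ for $t<n$ and $z=y$ for $t=n$. The sum telescopes, because $\Phi_t+\ell_t=\Phi_{t+1}-\omega_{t+1}\psi$ and $\Phi_1=\omega_1\psi$. ∎

We always apply Lemma 10 on the set where the regularizer is finite.

**Lemma 11 (Summing the epochs).** *Let $Q\ge0$. Suppose that, given the past, every epoch with $n$ rounds and center $c$ has expected regret at most $5nG(c)+Q(n)$. Suppose also that its new center $c'$ satisfies $\mathbb EG(c')\le0.96\,G(c)+Q(n)/n$. Then, with $c_0$ the initial center,*

$$R(T)\le C\Big(G(c_0)+\sum_{k:\,n_k\le T}Q(n_k)\Big).$$

*Proof.* Put $a_k=1.02^k$ and $g_k=\mathbb EG(c_k)$. Then $a_k\le n_k\le2a_k$, and

$$a_{k+1}g_{k+1}\le0.98\,a_kg_k+1.02\,Q(n_k).$$

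Let epoch $m$ contain period $T$. Summing the last inequality gives

$$\sum_{k\le m}a_kg_k\le50g_0+51\sum_{k\le m}Q(n_k).$$

Completing epoch $m$ can only add regret, so $R(T)\le\sum_{k\le m}(10a_kg_k+Q(n_k))$. Finally, $n_0=1$, and $n_m\le2n_{m-1}\le T$ if $m\ge1$. ∎

**Proof of Lemma 4.** Let $d=x^*-c$, and assume that $d\ne0$. For $d_i>0>d_j$, consider a transfer of $d_i|d_j|/\sum_ld_l^+$ from arm $j$ to arm $i$. These transfers together move $c$ to $x^*$.

Keep the transfers with $s_i=1$ and $s_j=-1$, and let $y_i^*$ be the total kept at arm $i$. Then $y^*\in\mathcal Z$ and $y_i^*\le|d_i|$. For $d_i\ne0$, concavity gives

$$h_i(y_i^*)\ge\frac{y_i^*}{|d_i|}\big(f_i(x_i^*)-f_i(c_i)\big).$$

Every transfer is kept with the same probability $\pi\ge1/4$. Hence $\mathbb Ey_i^*=\pi|d_i|$, and $\mathbb EH(y^*)\ge\pi G(c)$. ∎

**Proof of Lemma 5.** Apply Lemma 10 with $\ell_t(z)=\langle\hat u_t,z\rangle$. By induction on $t$, the estimates are bounded and the iterates are bounded away from zero, uniformly over sample paths. All expectations below are therefore finite.

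**Step one: stability and bias.** Rounds with $m_t<1$ have $u_t=\hat u_t=0$ and $S_t=0$. Consider a round with $m_t\ge1$. First-order optimality of $z_t$ gives $S_t\le\sum_i\sup_{v>0}q_i(v)$, where

$$q_i(v)=\hat u_{ti}(v-z_{ti})+\gamma_t\big[\psi_i(v)-\psi_i(z_{ti})-\psi_i'(z_{ti})(v-z_{ti})\big].$$

We have

$$-\psi_i''(v)=\frac{\rho_i(v)}{v^2}\Big(1-\frac{bv}{c_i+v}\Big)\ge(1-b)\frac{\rho_i(v)}{v^2}.$$

The function $\rho_i(v)/v^2$ is decreasing, and $\rho_i$ is nondecreasing. Writing $z=z_{ti}$ and $\rho=\rho_i(z)$, we get

$$-q_i''\ge\kappa:=\frac{5m_t\rho}{4z^2}\qquad\text{on }(0,2z].$$

Given the past, $D_{ti}$ has mean $h_i(z)$ and second moment at most $\rho^2$, by (3) and Minkowski's inequality. Lemma 9 gives $|\hat u_{ti}|\le\kappa z$, so $q_i'(2z)\le0$. The concave function $q_i$ thus has its supremum on $(0,2z]$, and

$$\sup q_i\le\frac{\hat u_{ti}^2}{2\kappa}=\frac{2(z\hat u_{ti})^2}{5m_t\rho}.$$

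By Lemma 9, the conditional mean of this bound is at most $5\rho/(8m_t)$.

Lemma 9 also shows that the conditional bias of $\hat u_{ti}$ lies in $[0,\rho/(2m_tz)]$. Since $y\ge0$, replacing $\hat u_{ti}$ by $u_{ti}$ costs at most $\rho/(2m_t)$ more. Therefore

$$\sum_t\mathbb E\langle u_t,y-z_t\rangle\le\sum_t\omega_t\big(\mathbb E\psi(z_t)-\psi(y)\big)+\frac98\sum_t\frac1{m_t}\,\mathbb E\sum_i\rho_i(z_{ti}).\tag{5}$$

**Step two: the regularizer.** Put

$$\lambda_t=\frac{10n\omega_t}{\gamma_n}=10\sqrt n\,\big(\sqrt t-\sqrt{t-1}\big).$$

Then $1\le\lambda_t\le10\sqrt{n/t}$ and $\omega_t\le5/m_t$. Since $\rho_i$ is nondecreasing,

$$\psi(z_t)\le\psi(z_t/\lambda_t)+\log\lambda_t\sum_i\rho_i(z_{ti}).$$

The weights $\omega_t/\gamma_n$ sum to one, and $\psi$ is concave and increasing. Jensen's inequality gives

$$\sum_t\frac{\omega_t}{\gamma_n}\,\mathbb E\psi(z_t/\lambda_t)\le\psi\Big(\frac1{10n}\sum_t\mathbb Ez_t\Big)=\psi(w/10)\le\psi(y).$$

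Substitute these bounds into (5), and use $\frac98+5\log(10\sqrt{n/t})\le13\log(en/t)$. ∎

**Proof of Proposition 6.** The function $W$ is convex and nondecreasing, with $W(0)=0$. By its definition,

$$\delta N(x)\le W(\delta)+G(x)\qquad\text{for all }x\in\mathcal X.\tag{6}$$

Since $\sigma=1/2$, we also have $G(x)\le\frac12(N(x^*)+N(x))$. For $\delta\ge2$, (6) then gives $G(x)\le\frac14(2W(\delta)+G(x))$. Thus

$$G(x)\le W(\delta)\qquad\text{for all }x\in\mathcal X\text{ and }\delta\ge2.\tag{7}$$

Fix an epoch, and condition on its past and on $s$. Define

$$g=G(c),\qquad \bar g=\frac1n\sum_t\mathbb EG(x_t),\qquad W_t=W\Big(\frac{2600\log(en/t)}{m_t}\Big),\qquad \bar W=\frac1n\sum_tW_t.$$

We have $H(z)=g-G(c+s\odot z)\le g$ on $\mathcal Z$. By concavity, $H(w)\ge g-\bar g$.

For every round and every $y\in\mathcal Z$,

$$\langle u_t,z_t\rangle\le H(z_t)+W_t,\qquad \langle u_t,y\rangle\ge H(y)+H(z_t)-2H(z_t/2)-2W_t.\tag{8}$$

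If $m_t\ge1$, these follow from the definition of $u_t$ and Proposition 3, even without the terms in $W_t$. If $m_t<1$, then $u_t=0$ and they follow from (7).

An arm with $s_i=1$ has $\rho_i(z_{ti})=x_{ti}^b$. An arm with $s_i=-1$ has $z_{ti}\le c_i$, and so $\rho_i(z_{ti})\le2c_i^b$. Hence $\sum_i\rho_i(z_{ti})\le N(x_t)+2N(c)$. For $y\in\mathcal Z$ with $y\ge w/10$, Lemma 5 and (6) now give

$$\frac1n\sum_t\mathbb E\langle u_t,y-z_t\rangle\le\frac{3\bar W+\bar g+2g}{200}\le\eta-3\bar W,\qquad \eta:=\frac{\bar g+2g}{200}+4\bar W.\tag{9}$$

**Step one: regret within the epoch.** The second inequality of (8), with $y=w$, gives

$$\frac1n\sum_t\mathbb E\langle u_t,w\rangle\ge-2\bar g-2\bar W.$$

Use (9) with $y=w/4$, together with the first inequality of (8):

$$\tfrac14(-2\bar g-2\bar W)-(g-\bar g+\bar W)\le\eta-3\bar W.$$

It follows that $\bar g\le2g+2\eta$. Inserting this into the definition of $\eta$ gives

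$$\eta\le g/40+5\bar W.$$

The regret of the epoch is therefore $n(g+\bar g)\le n(4g+10\bar W)$.

**Step two: the next center.** Use (8) and (9) with $y=0.9y^*+0.1w$. By concavity,

$$2\,\mathbb EH(\bar z/2)\ge H(y)-\eta\ge0.9H(y^*)+0.1(g-\bar g)-\eta\ge0.9H(y^*)-0.1g-1.2\eta.$$

Insert the bound on $\eta$ and average over $s$. By Lemma 4, the right side is at least $0.095g-6\bar W$ on average. Hence

$$\mathbb EG(c')=g-\mathbb EH(\bar z/2)\le0.96g+3\bar W.$$

**Step three: all epochs.** Lemma 11 applies with $Q(n)=10\sum_{t\le n}W_t$. At most $C\log(eT/t)$ epochs have $t\le n_k\le T$. By (7), $G(c_0)$ is bounded by the first term of the sum below. Therefore

$$R(T)\le\sum_{t=1}^TC\log(eT/t)\ W\Big(\frac{2600\log(eT/t)}{m_t}\Big).$$

Convexity and $W(0)=0$ give $\lambda W(\delta)\le W(\lambda\delta)$ for $\lambda\ge1$. Move the factor $C\log(eT/t)$ inside $W$, and undo the scaling of the rewards. ∎

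**Proof of Theorem 2.** Condition (3) remains true when $b$ is replaced by $b'=\min\{b,1-1/\log(eK)\}$. Apply Proposition 6 with the exponent $b'$. We have $W(\delta)\le\delta K^{1-b'}\le e\delta K^{1-b}$, and

$$\sum_{t=1}^T\frac{\log^2(eT/t)}{\sqrt t}\le\sqrt T\int_0^1\frac{\log^2(e/x)}{\sqrt x}\,dx=26\sqrt T.\tag{10}$$

Finally, $1/(1-b')=\min\{1/(1-b),\log(eK)\}$. ∎

## Appendix B. Proofs in Section 4

**Proof of Theorem 7.** (i) By continuity and compactness,

$$\frac{W(\delta)}{\delta}=\max_x\Big\{N(x)-\frac{G(x)}\delta\Big\}\longrightarrow\max_{x:\,G(x)=0}N(x)\qquad\text{as }\delta\to0.$$

In Proposition 6, $\delta_t\to0$ uniformly over $t\ge\sqrt T$ as $T\to\infty$. The terms with $t<\sqrt T$ contribute $o(\sqrt T)$, since $W(\delta)\le\delta K^{1-b}$. Now apply (10).

(ii) Since $b\ge1/2$, we have $N(x)\le|S|^{1-b}+\sum_{i\notin S}\sqrt{x_i}$. Together with (4), this gives

$$W(\delta)\le\delta|S|^{1-b}+\sum_{i\notin S}\max_{a\ge0}\big(\delta\sqrt a-\Delta_ia\big)=\delta|S|^{1-b}+\sum_{i\notin S}\frac{\delta^2}{4\Delta_i}.$$

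Sum over $t$, using (10) and $\sum_t\delta_t^2\le C\sigma^2\log^5(eT)/(1-b)$. ∎

## Appendix C. Proofs in Section 5

**Proof of the upper bound in Theorem 8.** Scale so that $\sigma=1/2$. Then $G\le K$, and $D_{ti}$ has second moment at most $1$ given the past and $V$. Fix an epoch and condition on its past. Write $g=G(c)$ and $H(v)=F(c+v)-F(c)$.

**Step one: the size of the regularizer.** Let $z=z_a(p)>0$ and $r_J=z/2^J$. The Cauchy–Schwarz inequality gives

$$\sum_{j\ge J}\sqrt{\theta^J_{aj}(p)}\le\Big(\sum_{j\ge J}2^j\theta^J_{aj}(p)\ \sum_{j\ge J}2^{-j}\Big)^{1/2}=\sqrt{2r_J}.\tag{11}$$

Since $re^{-r}\le2\int_{r/2}^re^{-x}dx$, we have $\sum_Jr_Je^{-r_J}\le2$. Let $J_a$ be the threshold with $r_{J_a}\in[1,2)$. It satisfies $r_{J_a}e^{-r_{J_a}}\ge2e^{-2}$. Using $2^{-J}=r_J/z$ and (11), we obtain

$$\frac{2e^{-4}}{z}\le e^{-\Psi_{aJ_a}(p)}\le e^{-\Psi_a(p)}\le\frac2z.\tag{12}$$

In particular, $\Psi_a(p)-\log(z/2)\in[0,4]$. If $z_a(p)=0$, then $\Psi_a(p)=-\infty$.

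The set $\mathcal V$ is compact, and its nonzero points are isolated. Each $\Psi_{aJ}$ and each $\mathbb E_p\hat\phi_\tau$ is therefore weakly continuous in $p$, and $\Psi_a$ is upper semicontinuous. Hence the maximizer $p_t$ exists, and it has $z_a(p_t)>0$ for every side.

**Step two: curvature.** Let $\Phi_t$ be the objective of round $t$. Take any $p'$ with $\Phi_t(p')>-\infty$. Let $\theta_{aj}$ and $\theta'_{aj}$ be the masses of $p_t$ and $p'$, both computed with the thresholds $J_a$ of $p_t$. We claim that

$$\Phi_t(p')-\Phi_t(p_t)\le-10\sqrt t\,\sum_a\beta_a,\qquad \beta_a=\sum_j\frac{\big(\sqrt{\theta'_{aj}}-\sqrt{\theta_{aj}}\big)^2}{2\sqrt{\theta_{aj}}}.\tag{13}$$

A term is read as $0$ if both masses vanish, and as $\infty$ if only $\theta_{aj}$ vanishes.

Put $p^\epsilon=(1-\epsilon)p_t+\epsilon p'$. For a fixed side, define

$$L_J=(1-\epsilon)\Psi_{aJ}(p_t)+\epsilon\Psi_{aJ}(p'),\qquad L=(1-\epsilon)\Psi_a(p_t)+\epsilon\Psi_a(p').$$

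By concavity, $\Psi_{aJ}(p^\epsilon)\ge L_J$ for every $J$. Let $d_\epsilon=\Psi_{aJ_a}(p^\epsilon)-L_{J_a}$. Differentiating the square roots shows that $d_\epsilon\to0$ and $d_\epsilon/\epsilon\to\beta_a$ as $\epsilon\to0$.

Hölder's inequality gives $\sum_Je^{-L_J}\le e^{-L}$. Hence

$$e^{-\Psi_a(p^\epsilon)}\le e^{-L}-e^{-L_{J_a}}\big(1-e^{-d_\epsilon}\big).$$

Since $-\log(1-x)\ge x$, it follows that

$$\Psi_a(p^\epsilon)\ge L+e^{L-L_{J_a}}\big(1-e^{-d_\epsilon}\big).$$

By (12), the factor $e^{L-L_{J_a}}$ has a limit of at least $e^{-4}$. Insert these bounds into $\Phi_t(p^\epsilon)\le\Phi_t(p_t)$, divide by $\epsilon$, and let $\epsilon\to0$. This proves (13).

Taking $p'$ with full support shows that $\theta_{aj}>0$ for every group that contains some $v_a$ with $v\in\mathcal V$. By (12), (13) and induction on $t$, the quantities $z_a(p_t)$ and these masses are bounded away from zero, uniformly over sample paths. All expectations below are therefore finite.

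**Step three: the linear regret.** In round $t$, define the average chord slopes and the surrogate gain by

$$u_{aj}=\frac{\mathbb E_{p_t}[h_a(v_a)\mathbf 1\{v_a\in M_j\}]}{\mathbb E_{p_t}[v_a\mathbf 1\{v_a\in M_j\}]},\qquad \phi_t(v)=\sum_{a,j}u_{aj}\,v_a\mathbf 1\{v_a\in B_j\}.$$

Given the past, $X_{aj}$ has mean $2^j\sqrt{\theta_{aj}}\,u_{aj}$. For $j>J_a$, its second moment is at most $p_t(v_a\in B_j)/\theta_{aj}\le2$. For $j=J_a$, its second moment is at most $4^j\theta_{aj}/z_a(p_t)^2\le1$. Lemma 9 therefore applies to $\tilde X=\mathcal T_{2,\sqrt t}(X_{aj})$.

Apply Lemma 10 with $\ell_t(p)=\mathbb E_p\hat\phi_t$. Consider one group, and put $d=\sqrt{\theta'}-\sqrt\theta$. By (13), its contribution to $S_t$ is at most

$$\frac{\tilde X(\theta'-\theta)-5\sqrt t\,d^2}{\sqrt\theta}=2\tilde Xd-\frac{(5\sqrt t-\tilde X)d^2}{\sqrt\theta}\le\frac{\tilde X^2\sqrt\theta}{2.5\sqrt t},$$

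because $|\tilde X|\le2.5\sqrt t$. The conditional mean of this bound is at most $2.5\sqrt{\theta/t}$.

The bias of $\hat u_{aj}$ is nonnegative, and it adds at most $\sqrt{\theta/t}$ to the conditional mean of $\ell_t(p_t)$. By (11), stability and bias together cost at most $7/\sqrt t$ per side.

Let $\bar p=\frac1n\sum_t\mathbb Ep_t$, and let $x^\circ$ be the best grid point. Define the comparator $p^\circ$ as the law of the following move:

- $(x^\circ-c)/2$, with probability $1/4$;
- $v/2$ with $v\sim\bar p$, with probability $1/4$;
- $0$, with probability $1/2$.

It is supported on $\mathcal V$, and $z_a(p^\circ)\ge z_a(\bar p)/8$. Put $\lambda_t=8n\omega_t/\gamma_n\le8\sqrt{n/t}$. Jensen's inequality gives

$$\sum_t\omega_t\,\mathbb E\log\frac{z_a(p_t)}{\lambda_t}\le\gamma_n\log\frac{z_a(\bar p)}8\le\gamma_n\log z_a(p^\circ).$$

By (12), the regularizer term of Lemma 10 is then at most $\sum_t\omega_t(4+\log\lambda_t)\le C\sqrt n$ per side. There are at most $2K$ sides, so

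$$\frac1n\sum_t\mathbb E\big[\mathbb E_{p^\circ}\phi_t-\mathbb E_{p_t}\phi_t\big]\le\frac{CK}{\sqrt n}.\tag{14}$$

**Step four: the surrogate and the true gain.** Let $I_t=H(\bar v_t/2)-\frac12\mathbb E_{p_t}H$. It is a sum over arms of terms $I_{ti}$, each nonnegative by concavity. We claim that

$$\mathbb E_{p_t}\phi_t\le\mathbb E_{p_t}H,\qquad \phi_t(v)\ge\tfrac12H(2v)-2I_t\quad\text{whenever }2v\in\mathcal V.\tag{15}$$

For the first inequality, the groups with $j>J_a$ contribute equally to both sides. Chord slopes decrease with length. The overall average $u_{aJ_a}$ is therefore at most the average chord slope within $B_{J_a}$, which handles the remaining group.

We prove the second inequality arm by arm. It is immediate if $v_i=0$. By symmetry, assume that $v_i>0$, and let $a=(i,+)$ and $h(d)=f_i(c_i+d)-f_i(c_i)$.

Suppose first that $v_i\in B_j$ with $j>J_a$. Every length in $B_j$ is at most $2v_i$. Hence $u_{aj}\ge h(2v_i)/(2v_i)$, which suffices.

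Otherwise $v_i\le2^{J_a}\le z_a(p_t)$. Let $\lambda$ be a supergradient of $h$ at $\bar v_{ti}/2$, and let $q\ge0$ be the corresponding tangent line minus $h$. With $V\sim p_t$,

$$h(d)=\lambda d+q(0)-q(d),\qquad 2I_{ti}=q(0)+\mathbb Eq(V_i).$$

The first identity gives $u_{aJ_a}\ge\lambda-\mathbb Eq(V_i)/z_a(p_t)$ and $\frac12h(2v_i)\le\lambda v_i+\frac12q(0)$. Therefore

$$v_i\,u_{aJ_a}\ge\lambda v_i-\mathbb Eq(V_i)\ge\tfrac12h(2v_i)-2I_{ti}.$$

This proves (15).

**Step five: contraction.** Put $\bar H=\mathbb E_{\bar p}H$ and $P=\frac1n\sum_t\mathbb EH(\bar v_t/2)$. The average of $\mathbb EI_t$ is $P-\bar H/2$. By (15) and $\phi_t(0)=0$,

$$\mathbb E_{p^\circ}\phi_t\ge\tfrac18H(x^\circ-c)+\tfrac18\bar H-I_t.$$

Also $H(x^\circ-c)\ge g-K/\sqrt n$. Together with (14) and the first part of (15), this yields

$$P+\tfrac38\bar H\ge\tfrac18g-\eta,\qquad \eta=\frac{CK}{\sqrt n}.$$

Since $I_t\ge0$, we have $\bar H\le2P$, and so $P\ge g/14-\eta$. By concavity, the new center satisfies

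$$\mathbb EG(c')\le g-P\le\tfrac{13}{14}g+\eta.$$

Since $P\le g$, we also have $-\bar H\le\frac73g+\frac83\eta$. The regret of the epoch is thus

$$n(2g-\bar H)\le n(5g+3\eta).$$

Lemma 11 applies with $Q(n)=CK\sqrt n$. Finally, $G(c_0)\le K$ and $\sum_{k:\,n_k\le T}\sqrt{n_k}\le C\sqrt T$. ∎

**Proof of the lower bound in Theorem 8.** Let $x^0$ be the center of the cube, and let $\epsilon=1/(2r\sqrt T)\le1$. Write $\chi(d)=\max\{-r,\min\{d,r\}\}$. For $\nu\in\{-1,1\}^K$, define

$$f_i(x)=\epsilon\nu_i\,\chi(x-x_i^0)-\big(|x-x_i^0|-r\big)^+.$$

These functions are concave, $1$-Lipschitz and bounded by $1$ in absolute value. A corner of the cube earns $K\epsilon r$. Hence

$$R(T)\ge\epsilon rT\sum_i\big(1-\nu_i\,\mathbb E\hat\nu_i\big),\qquad \hat\nu_i=\frac1{rT}\sum_t\chi(A_{ti}-x_i^0)\in[-1,1].$$

Flipping $\nu_i$ gives a divergence of at most $2T\epsilon^2r^2=1/2$ between the two histories. Their total variation distance is therefore at most $1/2$. Averaging over $\nu$ as in Theorem 1 gives regret at least $K\epsilon rT/2=K\sqrt T/4$. ∎
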